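# On how often noise improves the conditioning of linear regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beyond the interpolation point, adding noise predictors or noise observations is said to be likely to reduce the condition number of the design matrix. This "condition number anomaly" has been used to explain double descent. We determine how likely it is. Consider a standard Gaussian design with one dimension equal to $p\ge2$, and increase the other from $m\ge p$ to $m+1$. The condition number always falls with probability greater than $1/2$, and we give the sharp bound when the $p$-dimensional vectors share an arbitrary covariance matrix. In the standard case, the probability of a rise is asymptotic to $\pi^{-1}\arccos\sqrt{p/m}$ whenever $p$ and $m-p$ tend to infinity, and the first rise comes after order $p^{1/3}$ steps, with a Weibull limit. When $p/m$ has a limit in $(0,1)$, the formula extends to independent, identically distributed centred entries with four moments, and can fail with fewer. We also obtain laws for the test error of a single Gaussian training set, which show that it does not follow the condition number step by step.

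*Keywords:* Arcsine law; Condition number anomaly; Double descent; Poisson approximation; Wishart matrix.

## 1 Introduction

Double descent is usually described by a curve averaged over many training sets. An analyst has only one training set, which grows as predictors or observations are added to it. In this paper, we study what each added noise predictor or noise observation does to that one regression.

Ullah and Welsh (2024) showed that both kinds of noise produce double descent, and gave an explanation in two parts. Noise eventually shrinks the estimator to zero, which fixes the ends of the test error curve. The condition number of the design matrix then accounts for the peak between them.

The two sides of this peak have a different status. Before the interpolation point, interlacing forces the condition number to increase on every dataset. Afterwards both extreme singular values increase, and their ratio can move either way. Ullah and Welsh appeal here to the "condition number anomaly" of Dax (2022), according to which the ratio is likely to fall. We ask how likely a fall is, how long the descent continues without interruption, and whether the test error follows it.

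### 1.1 Our setting

We use the two sequences of Ullah and Welsh (2024). Let $\mathbf X$ be an $n_0\times d_0$ matrix of independent $N(0,1)$ variables, and let $\mathbf y=\mathbf X\boldsymbol\beta_0+\mathbf e$, where $\mathbf e\sim N(\mathbf 0,\sigma^2\mathbf I)$ is independent of $\mathbf X$ and $\sigma>0$. Sequence I takes the columns of $\mathbf X$ in order and then appends independent standard normal columns. Sequence II takes the rows in order and then appends independent standard normal rows with zero responses.

Let $p$ be the dimension that stays fixed along the sequence and $m$ the one that grows. With $n$ observations and $d$ predictors, $(p,m)=(n_0,d)$ in sequence I and $(p,m)=(d_0,n)$ in sequence II. Throughout, $m\ge p\ge2$, and $k=m-p$ is the number of steps past the interpolation point.

Write $\mathbf z_1,\mathbf z_2,\ldots\in\mathbb R^p$ for the successive columns in sequence I or rows in sequence II. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\mathbf S_m=\sum_{i\le m}\mathbf z_i\mathbf z_i^T$. The condition number is $\kappa_m=(\lambda_1/\lambda_p)^{1/2}$. The $\mathbf z_i$ are independent $N_p(\mathbf 0,\mathbf I)$ unless we say otherwise.

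Let $\hat{\boldsymbol\beta}_m$ be the least squares estimator of minimum norm. Its test error given the training data is $R_m=\sigma^2+\|\hat{\boldsymbol\beta}_m-\boldsymbol\beta_0\|^2$, with vectors padded by zeros where necessary. We study the events
$$K_m=\{\kappa_{m+1}>\kappa_m\},\qquad F_m=\{R_{m+1}>R_m\},$$
and the times of the first rises,
$$T_\kappa=\min\{k\ge0:K_{p+k}\text{ occurs}\},\qquad T_R=\min\{k\ge0:F_{p+k}\text{ occurs}\}.$$
Chi variables that appear in the same ratio are independent.

### 1.2 Our results

We obtain two groups of results.

1) The condition number is always more likely to fall than to rise, and we find the largest probability of a rise over all Gaussian covariance matrices (Theorem 3.1). For the standard Gaussian design, the probability of a fall obeys the arcsine law
$$1-P(K_m)\approx\frac12+\frac1\pi\arcsin\sqrt{\frac pm}.$$
The relative error in $P(K_m)$ vanishes whenever $p,k\to\infty$ (Theorem 3.2). The earliest rises form a Poisson process on the scale $k\asymp p^{1/3}$ (Theorem 3.4). When $p/m\to\gamma\in(0,1)$, the arcsine law holds for independent, identically distributed centred entries with four moments, and the exponent four cannot be lowered (Theorem 3.3).

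The distribution of $\kappa_m$ for one value of $m$ is well studied. Edelman (1988) found limit laws, Chen and Dongarra (2005) gave tail bounds, and Sarkar, Khare and Srivastava (2026) gave moment bounds. Poggio, Kur and Banburski (2019) linked its peak to double descent. These results do not determine $P(K_m)$, which concerns two strongly dependent matrices.

The closest work is on nested random matrices. Gorin and Shkolnikov (2017) found gamma limits for the one-step increments of extreme eigenvalues in Gaussian ensembles. Huang (2022) extended them to Wigner matrices with four moments, and Barbe, De Bruyne and Allez (2025) give Wishart versions. When $p/m\to\gamma\in(0,1)$, the arcsine law is a short consequence of such limits, taken jointly at the two edges. Near the interpolation point, however, $P(K_m)\to0$. Convergence in distribution then gives neither the size of $P(K_m)$ nor the time of the first rise.

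We overcome this by bounding each increment twice, once by adding the last vector and once by removing it. The two bounds point in opposite directions and agree asymptotically. The proofs of the arcsine law therefore need no estimates of eigenvalue gaps.

2) The test error follows different laws, and these distinguish the two sequences. Suppose that the design is standard Gaussian, $\|\boldsymbol\beta_0\|>0$ and $\sigma$ are fixed, $n_0\to\infty$, and only noise is added after the interpolation point. In sequence I, the test error falls without interruption for order $p^{1/2}$ steps, much longer than the condition number does. When $p/m\to\gamma\in(0,1)$, the directions in which the two move are asymptotically independent (Theorem 3.5). In sequence II, the test error rises at the very first step with limiting probability about $0.225$ (Theorem 3.6).

The mean test error in sequence I is known (Breiman and Freedman, 1983; Belkin, Hsu and Xu, 2020), as is its high-dimensional limit (Hastie et al., 2022). Ullah and Welsh (2024) studied the mean in sequence II. Our results describe the individual curves that these means average.

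Section 2 evaluates our formulas, Section 3 presents the theory, and Section 4 discusses its scope. The longer proofs are in the Supplementary Material that follows.

## 2 Numerical results

Table 1 gives the limiting probabilities of a rise. They are computed from the formulas of Section 3, not by simulation. We take $\|\boldsymbol\beta_0\|/\sigma=2$, as in the weak-signal experiments of Ullah and Welsh (2024).

**Table 1.** Limiting probability of a rise in one step.

| $m/p$ | 1.1 | 1.5 | 2 | 4 | 10 |
|---|---|---|---|---|---|
| Condition number, identity covariance | 0.10 | 0.20 | 0.25 | 0.33 | 0.40 |
| Condition number, least favourable covariance | 0.19 | 0.33 | 0.39 | 0.45 | 0.48 |
| Test error, sequence I | 0.11 | 0.37 | 0.50 | 0.63 | 0.68 |

The anomaly fails at one step in four when $m=2p$, and at one step in three when $m=4p$. The median of $T_\kappa$ is asymptotically about $2.20\,p^{1/3}$. The median of $T_R$ in sequence I is asymptotically about $1.04\,p^{1/2}$.

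## 3 Theoretical results

Let $\mu_1\ge\dots\ge\mu_p$ be the eigenvalues of $\mathbf S_{m+1}$, and put
$$A=\mu_1/\lambda_1-1,\qquad B=\mu_p/\lambda_p-1,$$
so that $K_m=\{A>B\}$. We often use the fact that, for independent standard normal $\xi$ and $\xi'$,
$$P(|\xi|<t|\xi'|)=(2/\pi)\arctan t.\tag{1}$$

### 3.1 The condition number in finite samples

Suppose that $\mathbf z_i\sim N_p(\mathbf 0,\boldsymbol\Sigma)$. We run the sequence backwards, setting
$$\mathcal G_{m+1}=\sigma(\mathbf S_{m+1},\mathbf S_{m+2},\ldots),\qquad q_m=P(K_m\mid\mathcal G_{m+1}).$$

Multiplying $[\mathbf z_1,\ldots,\mathbf z_{m+1}]$ on the right by an orthogonal matrix changes neither its distribution nor $\mathbf S_{m+1}$. Given $\mathcal G_{m+1}$, the coordinates of $\mathbf z_{m+1}$ in an eigenbasis of $\mathbf S_{m+1}$ can therefore be represented as
$$\mu_j^{1/2}v_j\Big/\Big(C+\sum_{i=1}^pv_i^2\Big)^{1/2},\qquad j=1,\ldots,p.$$
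Here $v_j\sim N(0,1)$ and $C\sim\chi^2_{k+1}$ are independent of one another and of $\mathcal G_{m+1}$.

By the determinant formula for a rank one update, the eigenvalues of $\mathbf S_m=\mathbf S_{m+1}-\mathbf z_{m+1}\mathbf z_{m+1}^T$ solve $C=\sum_j\lambda v_j^2/(\mu_j-\lambda)$. Random equations of this type are standard; see Forrester and Rains (2005). Taking $\lambda=\lambda_1$ and $\lambda=\lambda_p$ gives
$$\frac{v_1^2}{A}=C+\sum_{j>1}\frac{\lambda_1v_j^2}{\lambda_1-\mu_j},\qquad
\frac{v_p^2}{B}=C-\sum_{j<p}\frac{\lambda_pv_j^2}{\mu_j-\lambda_p}.\tag{2}$$
The eigenvalues interlace strictly almost surely, so the denominators are positive and
$$A\le\frac{v_1^2}{C+\sum_{j>1}v_j^2},\qquad B\ge\frac{v_p^2}{C}.\tag{3}$$

The two bounds in (3) are independent, because $v_p^2/C$ is independent of $v_p^2+C$. They are distributed as $\chi_1^2/\chi_m^2$ and $\chi_1^2/\chi^2_{k+1}$. By (1), the first exceeds the second with probability
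$$b_m=\frac2\pi\operatorname{E}\arctan\frac{\chi_{k+1}}{\chi_m}.$$
This would equal $1/2$ if the degrees of freedom were equal, and it is smaller because $k+1<m$. The inequality $\arctan t\le t$ and Jensen's inequality give $b_m\le(2/\pi)\{(k+1)/(m-2)\}^{1/2}$ for $m\ge3$.

Finally, take $\boldsymbol\Sigma=\operatorname{diag}(L,L^2,\ldots,L^p)$ and let $L\to\infty$, so that every ratio $\mu_{j+1}/\mu_j$ tends to zero. For fixed $v_1,\ldots,v_p$ and $C$, (3) keeps $A$ bounded. Hence $\mu_j/\lambda_1\to0$ for $j>1$, and $\lambda_p/\mu_j\to0$ for $j<p$. By (2), both inequalities in (3) become equalities in the limit. We have proved the following.

**Theorem 3.1.** *Let the $\mathbf z_i$ be independent $N_p(\mathbf 0,\boldsymbol\Sigma)$, with $\boldsymbol\Sigma$ positive definite. For all $m\ge p\ge2$,*
$$q_m\le b_m<\tfrac12\quad\text{almost surely},\qquad\sup_{\boldsymbol\Sigma}P(K_m)=b_m.$$
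*For $m\ge3$, $b_m\le(2/\pi)\{(k+1)/(m-2)\}^{1/2}$.*

In sequence II, this allows arbitrarily correlated predictors, provided that the noise observations have the same covariance.

### 3.2 The arcsine law

When $\boldsymbol\Sigma=\mathbf I$, the other eigenvalues slow the largest one and accelerate the smallest one, relative to the bounds (3). Define
$$a_m=\frac1\pi\arccos\sqrt{\frac pm}=\frac1\pi\arctan\sqrt{\frac kp}.$$

**Theorem 3.2.** *For the standard Gaussian design, $P(K_m)/a_m\to1$ whenever $p\to\infty$ and $k\to\infty$. If in addition $k/p\to0$, then $\operatorname{E}|q_m/a_m-1|\to0$.*

The first assertion places no restriction on the relative rates of $p$ and $k$. When they are proportional, normality is not needed.

**Theorem 3.3.** *Let the entries of the $\mathbf z_i$ be independent copies of a fixed variable $Z$ with mean zero and variance one. Let $p\to\infty$ with $p/m\to\gamma\in(0,1)$.*

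*(a) If $\operatorname{E}Z^4<\infty$, then $P(K_m)\to\pi^{-1}\arccos\sqrt\gamma$.*

*(b) If $Z$ has a bounded density and $P(|Z|>t)$ is regularly varying with index $-\alpha$, where $2<\alpha<4$, then $P(K_m)\to0$.*

Heavy tails thus make a fall more likely. The largest eigenvalue is already so large that a typical new vector changes it by a negligible proportion. Both theorems are proved in the Supplementary Material.

### 3.3 How long the anomaly lasts

Fix $t>0$, and reveal the indicators of $K_{p+k}$, $0\le k\le tp^{1/3}$, in decreasing order of $k$. The events already revealed when we reach $K_m$ belong to $\mathcal G_{m+1}$. Using one uniform variable at each step, as in Serfling (1975), we can couple the indicators with independent Bernoulli$(a_m)$ variables. The probability of any disagreement is at most $\sum_m\operatorname{E}|q_m-a_m|$.

By Theorem 3.1, the terms with $k\le\log p$ contribute $o(1)$ to this sum. Theorem 3.2 holds along every admissible sequence, so the remaining terms are uniformly $o(a_m)$. Also, $\max_m a_m\to0$ over this range, and
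$$\sum_{k\le tp^{1/3}}a_{p+k}\to\frac{2t^{3/2}}{3\pi}.$$
The coupling therefore succeeds with probability tending to one, and the Poisson limit theorem for independent indicators applies.

For general $\boldsymbol\Sigma$, successive conditioning in Theorem 3.1 gives $P(T_\kappa\ge j)\ge\prod_{k<j}(1-b_{p+k})$. Together, these arguments prove our next result.

**Theorem 3.4.** *For the standard Gaussian design, as $p\to\infty$, the points $\{kp^{-1/3}:K_{p+k}\text{ occurs}\}$ converge in distribution to a Poisson process on $[0,\infty)$ with intensity $\sqrt t/\pi$. In particular,*
$$P(T_\kappa>tp^{1/3})\to\exp\Big(-\frac{2t^{3/2}}{3\pi}\Big).$$
*For independent $N_p(\mathbf 0,\boldsymbol\Sigma_p)$ vectors, with any positive definite $\boldsymbol\Sigma_p$,*
$$\liminf_{p\to\infty}P(T_\kappa>tp^{1/3})\ge\exp\Big(-\frac{4t^{3/2}}{3\pi}\Big).$$

Correlation can therefore at most double the limiting rate of early rises.

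### 3.4 The test error

The condition number has the same distribution along the two sequences, but the test error does not. We begin with noise predictors.

**Theorem 3.5.** *Consider sequence I with $\rho=\|\boldsymbol\beta_0\|/\sigma\in(0,\infty)$ fixed and $p=n_0\to\infty$. Put*
$$f_m=\frac2\pi\arctan\{\rho(1-p/m)\}.$$

*(a) If $m\ge d_0$ and $k\to\infty$, then $P(F_m)/f_m\to1$.*

*(b) If $m\ge d_0$ and $p/m\to\gamma\in(0,1)$, then $P(F_m\cap K_m)-P(F_m)P(K_m)\to0$.*

*(c) If $d_0\le n_0$, then $P(T_R>tp^{1/2})\to\exp(-\rho t^2/\pi)$ for every $t>0$.*

When $\rho>1$, $f_m$ crosses $1/2$ at $m/p=\rho/(\rho-1)$. This is also where the limiting mean test error has its second minimum. By (b), learning that a noise predictor improved the conditioning tells us asymptotically nothing about whether it improved the prediction.

With noise observations, there is no long uninterrupted descent of this kind immediately after the interpolation point: each fixed step has a positive limiting probability of a rise.

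**Theorem 3.6.** *Consider sequence II with $\|\boldsymbol\beta_0\|$ and $\sigma$ fixed, $n_0\le d_0=p$ and $n_0\to\infty$. For each fixed $k\ge0$,*
$$P(F_{p+k})\to\varphi_k=\frac1\pi\operatorname{E}\arctan\frac{2\chi_{k+1}}{\chi_{k+3}}.$$

In particular,
$$\varphi_0=\frac4{\pi^2}\int_0^{\pi/2}\arctan(2\tan u)\cos^2u\,du\approx0.225,\qquad\lim_{k\to\infty}\varphi_k=\frac{\arctan2}{\pi}\approx0.352.$$
In the limit, more than one test error curve in five does not have its maximum at the interpolation point. The condition number falls at the first step with probability tending to one.

## 4 Discussion

For Gaussian designs, the condition number anomaly holds in a precise sense: at every step past the interpolation point, a fall is more likely than a rise. For the standard design, the descent is uninterrupted only for order $p^{1/3}$ steps.

The condition number and the mean test error peak together because both respond to a small least singular value. Our results limit how far this explanation carries over to a single dataset. With noise predictors, the test error is still falling steadily long after the condition number has begun to fluctuate. With noise observations, it fluctuates while the condition number is still falling steadily.

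We have not proved Theorem 3.4 for non-Gaussian designs, and we have no rates of convergence for the limit theorems. Designs that are both discrete and correlated, such as the rice genotypes analysed by Ullah and Welsh (2024), lie outside our assumptions.

## SUPPLEMENTARY MATERIAL

### S1 Quoted results and lemmas

Limits of random quantities are in probability, except that $\Rightarrow$ denotes convergence in distribution. We use the following standard results.

**(Q1)** Suppose that the entries are independent copies of a variable with mean zero and variance one, and that $p/m\to\gamma\in(0,1]$. The empirical spectral distribution of $\mathbf S_m/m$ converges to the Marchenko–Pastur law. If the fourth moment is finite, $\lambda_1/m\to(1+\sqrt\gamma)^2$ (Bai and Silverstein, 2010, Chapters 3 and 5). If $\gamma<1$, then $\lambda_p/m\to(1-\sqrt\gamma)^2$ without any further moment condition (Tikhomirov, 2015).

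**(Q2)** For standard Gaussian entries, $\operatorname{E}\lambda_p^{1/2}\ge\sqrt m-\sqrt p$. With probability at least $1-2e^{-t^2/2}$, every $\lambda_j^{1/2}$ is within $\sqrt p+t$ of $\sqrt m$ (Davidson and Szarek, 2001, Theorem II.13).

**(Q3)** If $\mathbf S\sim W_p(m,\mathbf I)$ and $\mathbf M$ is a fixed $r\times p$ matrix of rank $r$, then $(\mathbf M\mathbf S^{-1}\mathbf M^T)^{-1}\sim W_r(m-p+r,(\mathbf M\mathbf M^T)^{-1})$ (Muirhead, 1982, Theorem 3.2.11).

Write $\mathbf z=\mathbf z_{m+1}$ and $\delta_j=\mu_j-\lambda_j$. Let $g_j=\mathbf u_j^T\mathbf z$ be the coordinates of $\mathbf z$ in an eigenbasis $(\mathbf u_j)$ of $\mathbf S_m$. Let $h_j$ be its coordinates in an eigenbasis of $\mathbf S_{m+1}$. Each basis is chosen as a measurable function of its matrix. Define
$$G_i(x)=1+\sum_{j\ne i}\frac{g_j^2}{\lambda_j-x},\qquad H_i(x)=1-\sum_{j\ne i}\frac{h_j^2}{\mu_j-x}.$$

**Lemma S1.** *We have $h_p^2\le\delta_p\le g_p^2$ and $g_1^2\le\delta_1$. Moreover,*
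$$g_p^2\ge\delta_pG_p(x),\qquad h_p^2\le\delta_pH_p(x)\qquad\text{for }x<\lambda_p,$$
$$g_1^2\le\delta_1G_1(x),\qquad h_1^2\ge\delta_1H_1(x)\qquad\text{for }x>\mu_1.$$

*Proof.* The first assertions follow from the Rayleigh principle. For the others, use
$$\Delta(y)=\frac{\det(\mathbf S_{m+1}-y\mathbf I)}{\det(\mathbf S_m-y\mathbf I)}=G_i(y)+\frac{g_i^2}{\lambda_i-y},\qquad\frac1{\Delta(y)}=H_i(y)-\frac{h_i^2}{\mu_i-y}.\tag{4}$$
Between poles, $G_i$ is nondecreasing and $H_i$ is nonincreasing.

If $\delta_p>0$, interlacing gives $\Delta(y)<0$ on $(\lambda_p,\mu_p)$. There $g_p^2>(y-\lambda_p)G_p(y)\ge(y-\lambda_p)G_p(x)$, and we let $y\uparrow\mu_p$. If $\delta_1>0$, then $\Delta(y)<0$ on $(\lambda_1,\mu_1)$. There $h_1^2>(\mu_1-y)H_1(x)$, and we let $y\downarrow\lambda_1$. Both inequalities are trivial when the increment is zero.

On $(x,\lambda_p)$ we have $\Delta(y)>0$, so $h_p^2<(\mu_p-y)H_p(x)$, and we let $y\uparrow\lambda_p$. On $(\mu_1,x)$ we have $\Delta(y)>0$, so $g_1^2<(y-\lambda_1)G_1(x)$, and we let $y\downarrow\mu_1$. ∎

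The next lemma is classical; compare Reed, Mallett and Brennan (1974).

**Lemma S2.** *Let $\mathbf S\sim W_p(m,\mathbf I)$, and let $\mathbf w$ be a unit vector independent of $\mathbf S$. Then $Q=1/(\mathbf w^T\mathbf S^{-1}\mathbf w)\sim\chi^2_{k+1}$ and*
$$Y=\frac{\mathbf w^T\mathbf S^{-1}\mathbf w}{\mathbf w^T\mathbf S^{-2}\mathbf w}=QJ,\qquad J\sim\operatorname{Beta}\Big(\frac{k+2}2,\frac{p-1}2\Big),$$
*with $J$ independent of $Q$. Hence $\operatorname{E}\lambda_p\le\operatorname{E}Y=(k+1)(k+2)/(m+1)$.*

*Proof.* By invariance, take $\mathbf w$ to be the first coordinate vector. Regress the first row of $[\mathbf z_1,\ldots,\mathbf z_m]$ on the other rows. The residual sum of squares is $Q$, it is independent of the coefficient vector $\hat{\mathbf b}$, and $\mathbf S^{-1}\mathbf w=(1,-\hat{\mathbf b}^T)^T/Q$. Thus $J=(1+\|\hat{\mathbf b}\|^2)^{-1}$, and (Q3) gives $\|\hat{\mathbf b}\|^2\sim\chi^2_{p-1}/\chi^2_{k+2}$. Finally, $\lambda_p\le Y$. ∎

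Fix $\varepsilon\in(0,1/2)$, put $\theta=1-\varepsilon^2$, and define
$$U(\lambda,\xi)=\sum_{1<j<p}\frac{\theta\lambda_p\,\xi_j^2}{\lambda_j-\theta\lambda_p},\qquad V(\lambda,\xi)=\sum_{1<j<p}\frac{\lambda_1\xi_j^2}{\lambda_1-\theta\lambda_j}.$$

**Lemma S3.** *Let the design be standard Gaussian, and let the $\xi_j$ be independent $N(0,1)$ variables, independent of $\mathbf S_m$. If $k\to\infty$ and $k/p\to0$, then*
$$\frac{4p\lambda_p}{k^2}\to1,\qquad\frac{U(\lambda,\xi)}k\to\frac{1-\varepsilon}2,\qquad\frac{V(\lambda,\xi)}p\to\frac2{1+\varepsilon}.$$

The first limit also follows from the much finer edge theorem of Li, Valkó and Xu (2026). We obtain it in the course of proving the second.

*Proof. Step 1: a resolvent estimate.* We integrate by parts, as in the loop equations of Johansson (1998). The unordered eigenvalues have density
$$\Pi\propto\prod_j\lambda_j^{(k-1)/2}e^{-\lambda_j/2}\prod_{i<j}|\lambda_i-\lambda_j|.$$
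For $t>0$, put $y_j=t/(\lambda_j+t)$ and $M=\sum_jy_j$. Since $\partial_j(1-y_j)=y_j^2/t$ and $(y_j-y_i)/(\lambda_i-\lambda_j)=y_iy_j/t$, we have
$$\frac{2t}{\Pi}\sum_j\partial_j\{(1-y_j)\Pi\}=M^2+(k+t)M-pt-\sum_jy_j(1-y_j).$$
Let $M_0$ be the positive root of $M_0^2+(k+t)M_0=pt$. Multiply by $(M-M_0)\Pi$ and integrate. The boundary terms vanish, so
$$\operatorname{E}\{(M-M_0)^2(M+M_0+k+t)\}=\operatorname{E}\Big\{(M-M_0)\sum_jy_j(1-y_j)\Big\}+2\operatorname{E}\sum_jy_j^2(1-y_j).$$
Using $|u|\le u^2+1/4$ and $y(1-y)\le1/4$, the right side is at most $\operatorname{E}\{M(M-M_0)^2\}+\operatorname{E}M$. Therefore
$$k\operatorname{E}(M-M_0)^2\le\operatorname{E}M\le M_0+\{\operatorname{E}(M-M_0)^2\}^{1/2}.$$

Take $t=\tau k^2/(4p)$, with $\tau>0$ fixed. Then $M_0/k\to(\sqrt{1+\tau}-1)/2$ and $\operatorname{E}(M-M_0)^2=O(1)$. With $x_j=4p\lambda_j/k^2$, this gives
$$\frac1k\sum_j\frac\tau{x_j+\tau}\to\frac{\sqrt{1+\tau}-1}2=\int_1^\infty\frac\tau{x+\tau}\,\nu(dx),\qquad\nu(dx)=\frac{\sqrt{x-1}}{2\pi x}\,dx.\tag{5}$$
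The integral identity in (5) holds for every $\tau>-1$.

The functions $(1+x)/(x+\tau)$, $\tau>0$, include the constant function and span a dense subspace of $C[0,\infty]$. It follows that
$$k^{-1}\sum_j\phi(x_j)\to\int\phi\,d\nu\quad\text{whenever }(1+x)\phi(x)\in C[0,\infty].\tag{6}$$

*Step 2: the smallest eigenvalue.* The measure $\nu$ gives positive mass to every interval $(1,1+\eta)$, so (6) implies $(x_p^{1/2}-1)_+\to0$. Lemma S2 gives $\operatorname{E}x_p=O(1)$, so this convergence also holds in $L^1$. By (Q2), $\liminf\operatorname{E}x_p^{1/2}\ge1$. Hence $x_p\to1$.

*Step 3: the sums.* The weights in $U$ are $\theta x_p/(x_j-\theta x_p)$. With probability tending to one, they lie between the values at $x_j$ of the two functions
$$x\mapsto\frac{\theta\pm\eta}{\max(x,1-\eta)-(\theta\pm\eta)},$$
for any small $\eta>0$. By (6) and the identity in (5) at $\tau=-\theta$, their sum divided by $k$ tends to $(1-\varepsilon)/2$.

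By (Q1), the average weight in $V$ tends to the integral of $(1-\theta x/4)^{-1}$ against the Marchenko–Pastur law with $\gamma=1$. This is the Catalan generating function at $\theta/4$, which equals $2/(1+\varepsilon)$.

All the weights are at most $\varepsilon^{-2}$. Chebyshev's inequality, conditionally on the eigenvalues, completes the proof. ∎

### S2 Proof of Theorem 3.3

Put $c_1=1+\sqrt\gamma$ and $c_p=1-\sqrt\gamma$. Let $s(w)$ be the Stieltjes transform of the Marchenko–Pastur law. It satisfies $w=-1/s+1/(1+\gamma s)$, and $1+\gamma s(w)\to1/c_i$ as $w$ approaches the edge $c_i^2$ from outside the support.

Each entry is the sum of a bounded centred variable and a centred remainder whose variance $\eta^2$ can be made arbitrarily small. This decomposition gives two facts that need only a finite variance. First, the variables $(\mathbf u^T\mathbf z)^2$ are uniformly integrable over all $p$ and all unit vectors $\mathbf u$. Second, $\mathbf z^T\mathbf N\mathbf z-\operatorname{trace}\mathbf N\to0$ whenever $\mathbf N$ is independent of $\mathbf z$ and $\|\mathbf N\|=O_p(1/m)$.

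*Step 1: the increments.* Assume that $\operatorname{E}Z^4<\infty$. We show that
$$\delta_i=c_ig_i^2+o_p(1),\qquad i=1,p.\tag{7}$$
Independence gives $\operatorname{E}g_i^2=1$. Exchangeability gives $\operatorname{E}(\mathbf z\mathbf z^T\mid\mathbf S_{m+1})=\mathbf S_{m+1}/(m+1)$, so
$$\operatorname{E}(h_i^2\mid\mathbf S_{m+1})=\mu_i/(m+1)\to c_i^2.\tag{8}$$
In particular, $g_i^2$ and $h_i^2$ are $O_p(1)$.

For fixed $w$ outside the support, $\Delta(mw)=1+\mathbf z^T(\mathbf S_m-mw\mathbf I)^{-1}\mathbf z\to1+\gamma s(w)$. Let $w$ approach $c_i^2$ sufficiently slowly. By (4), $G_i(mw)\to1/c_i$ and $H_i(mw)\to c_i$. Lemma S1 now gives
$$\begin{aligned}h_p^2/c_p-o_p(1)&\le\delta_p\le c_pg_p^2+o_p(1),\\ c_1g_1^2-o_p(1)&\le\delta_1\le h_1^2/c_1+o_p(1).\end{aligned}\tag{9}$$

The lower and upper bounds in (9) have asymptotically the same mean, which forces them together. To see this, put
$$Y_p=c_pg_p^2-1_{\{\mu_p\le5m\}}h_p^2/c_p,\qquad Y_1=1_{\{\mu_1\le5m\}}h_1^2/c_1-c_1g_1^2.$$
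By (8) and bounded convergence, $\operatorname{E}Y_i\to0$. By (9), the negative part of $Y_i$ tends to zero. This negative part is at most a constant multiple of $g_i^2$, using $h_p^2\le g_p^2$ when $i=p$. It is therefore uniformly integrable. Hence $\operatorname{E}|Y_i|\to0$, and (7) follows.

*Step 2: delocalization.* We show that $\|\mathbf u_i\|_\infty\to0$ for $i=1,p$. Fix $w\ne0$ outside the support, and put $x=mw$ and $\mathbf N=(\mathbf S_m-x\mathbf I)^{-1}$.

Let $\mathbf d_l^T$ be row $l$ of $\mathbf D=[\mathbf z_1,\ldots,\mathbf z_m]$, and let $\mathbf D_l$ be $\mathbf D$ without that row. The Schur complement formula gives
$$\frac1{mN_{ll}}=-w(1+\mathbf d_l^T\mathbf A_l\mathbf d_l),\qquad\mathbf A_l=(\mathbf D_l^T\mathbf D_l-x\mathbf I)^{-1}.$$
By (Q1) and interlacing, with probability tending to one, all the $\mathbf A_l$ have norm $O(1/m)$ and their traces differ by $O(1/m)$.

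Apply the decomposition of the entries to $\mathbf d_l$, which is independent of $\mathbf A_l$. By the Hanson–Wright inequality, the quadratic form in the bounded part deviates from its conditional mean by a fixed amount with exponentially small probability. A union bound over $l$ therefore applies. By (Q1), applied to $\mathbf D$ and to the matrix of remainders, all rows of $\mathbf D$ have norm at most $3\sqrt m$ and all remainder rows have norm at most $3\eta\sqrt m$, with probability tending to one. The remainders thus change the quadratic forms and their means by $O(\eta)$, uniformly in $l$. Letting $\eta\downarrow0$ gives
$$\max_l|\mathbf d_l^T\mathbf A_l\mathbf d_l-\operatorname{trace}\mathbf A_l|\to0.$$

The numbers $1/(mN_{ll})$ are therefore within $o_p(1)$ of one another. With probability tending to one, $\mathbf N$ is definite, so the $mN_{ll}$ have a common sign. Their average tends to $s(w)\ne0$. Hence $\max_l|mN_{ll}-s(w)|\to0$. Definiteness also gives
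$$\|\mathbf u_i\|_\infty^2\le|\lambda_i-x|\max_l|N_{ll}|=|c_i^2-w|\,|s(w)|+o_p(1).$$
Letting $w\to c_i^2$ proves the claim.

*Step 3: part (a).* By Step 2 and the Lindeberg theorem, applied conditionally on $\mathbf S_m$, we have $(g_1,g_p)\Rightarrow N_2(\mathbf 0,\mathbf I)$. By (7) and (Q1),
$$m(A-B)=g_1^2/c_1-g_p^2/c_p+o_p(1).\tag{10}$$
Thus (1) gives $P(K_m)\to(2/\pi)\arctan\sqrt{c_p/c_1}=\pi^{-1}\arccos\sqrt\gamma$.

*Step 4: part (b).* The proof of (7) for $i=p$ used only a finite variance, so $mB=g_p^2/c_p+o_p(1)$ still holds. Given $\mathbf S_m$, the density of $g_p$ is bounded by $\sqrt2$ times the bound on the density of $Z$ (Rudelson and Vershynin, 2015). It therefore suffices to show that $mA\to0$.

Auffinger, Ben Arous and Péché (2009, Theorem 2) show that, under our tail assumption, the eigenvalues of $\mathbf S_m$ divided by a constant of size $m^{4/\alpha+o(1)}$ converge to a Poisson process on $(0,\infty)$ with intensity $(\alpha/2)x^{-1-\alpha/2}$. Hence $(\lambda_1-\lambda_2)/m\to\infty$. If $\delta_1>0$, then (4) gives
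$$g_1^2=\delta_1G_1(\mu_1)\ge\delta_1\Big(1-\frac{\|\mathbf z\|^2}{\lambda_1-\lambda_2}\Big).$$
So $\delta_1=O_p(1)$, and $mA=m\delta_1/\lambda_1\to0$. ∎

### S3 Proof of Theorem 3.2

By passing to subsequences, we may assume that $p/m\to\gamma\in[0,1]$. Theorem 3.3 covers $0<\gamma<1$.

If $\gamma=0$, then $a_m\to1/2$, and $\kappa_m\to1$ by (Q2). Lemma S1 gives $A\ge g_1^2/\lambda_1$ and $B\le g_p^2/\lambda_p$. Hence $P(K_m)\ge(2/\pi)\operatorname{E}\arctan(1/\kappa_m)\to1/2$. Theorem 3.1 supplies the matching upper bound.

It remains to consider $k/p\to0$, where $a_m\sim\pi^{-1}\sqrt{k/p}$. Fix $\varepsilon$ and $\theta$ as in Lemma S3, and put $\eta=1/\theta-1$.

*Upper bound, by removing a vector.* Let $U=U(\mu,v)$ and $V=V(\mu,v)$, with $v$ as in Section 3.1. The first equation in (2) gives $A\le v_1^2/V$.

Suppose that $K_m$ occurs and $v_1^2\le\eta V$. Then $B<A\le\eta$, so $\lambda_p>\theta\mu_p$. The second equation in (2) gives $v_p^2\le B(C-U)$, and consequently
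$$v_p^2\le v_1^2(C-U)_+/V.$$
The pair $(v_1,v_p)$ is independent of $(C,U,V)$ and $\mathcal G_{m+1}$ jointly. Also, $V\ge\sum_{1<j<p}v_j^2$. By (1),
$$q_m\le\frac2\pi\operatorname{E}\Big[\Big\{\frac{(C-U)_+}V\Big\}^{1/2}\,\Big|\,\mathcal G_{m+1}\Big]+P(\chi_1^2/\chi^2_{p-2}>\eta).$$
The last term is $O(1/p)=o(a_m)$.

By Lemma S3, applied to $\mathbf S_{m+1}$, we have $(p/k)(C-U)_+/V\to(1+\varepsilon)^2/4$. This variable has mean at most $p(k+1)/\{k(p-4)\}$, so its square root converges in $L^1$. Hence $\limsup\operatorname{E}(q_m/a_m-1)_+\le\varepsilon$. Since $\varepsilon$ is arbitrary,
$$\operatorname{E}(q_m/a_m-1)_+\to0.\tag{11}$$

*Lower bound, by adding a vector.* Now let $U=U(\lambda,g)$ and $V=V(\lambda,g)$. The $g_j$ are independent standard normal variables, independent of $\mathbf S_m$. Lemma S1 with $x=\theta\lambda_p$ gives $B\le g_p^2/U$. If $A<\eta$, the same lemma with $x=\lambda_1/\theta$ gives $g_1^2\le A(\lambda_1-\theta V)$.

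By Lemma S3 and (Q1), $(\lambda_1-\theta V)/p\to2(1+\varepsilon)$. Thus the event
$$\Omega=\{U\ge(1-2\varepsilon)k/2,\ \ \lambda_1-\theta V\le2(1+2\varepsilon)p\}$$
has probability tending to one. It is independent of $(g_1,g_p)$. On $\Omega\cap\{g_1^2\le2\eta p\}$, whether or not $A<\eta$,
$$A\ge\frac{g_1^2}{2(1+2\varepsilon)p},\qquad B\le\frac{2g_p^2}{(1-2\varepsilon)k}.$$
It follows from (1) that
$$P(K_m)\ge P(\Omega)\,\frac2\pi\arctan\Big\{\frac{(1-2\varepsilon)k}{4(1+2\varepsilon)p}\Big\}^{1/2}-O(1/p).$$
Since $\varepsilon$ is arbitrary, $\liminf\operatorname{E}q_m/a_m\ge1$. With (11), this gives $\operatorname{E}|q_m/a_m-1|\to0$. ∎

### S4 Proof of Theorem 3.5

Rescale so that $\sigma=1$, and write $\mathbf S=\mathbf S_m$ and $\mathbf f=\mathbf X\boldsymbol\beta_0$. Since $m\ge d_0$, we have $\|\hat{\boldsymbol\beta}_m\|^2=\mathbf y^T\mathbf S^{-1}\mathbf y$ and $\boldsymbol\beta_0^T\hat{\boldsymbol\beta}_m=\mathbf f^T\mathbf S^{-1}\mathbf y$. Therefore
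$$R_m=1+\rho^2+\mathbf e^T\mathbf S^{-1}\mathbf e-\mathbf f^T\mathbf S^{-1}\mathbf f.$$
Put $\mathbf a=\mathbf S^{-1}\mathbf f$ and $\mathbf b=\mathbf S^{-1}\mathbf e$. The Sherman–Morrison formula gives
$$R_{m+1}-R_m=\frac{(\mathbf z^T\mathbf a)^2-(\mathbf z^T\mathbf b)^2}{1+\mathbf z^T\mathbf S^{-1}\mathbf z}.\tag{12}$$

Let $\hat f_m$ be the probability of $F_m$ given $\mathbf z_1,\ldots,\mathbf z_m$ and $\mathbf e$. By (12), $\pi\hat f_m$ is the angle between $\mathbf b-\mathbf a$ and $\mathbf b+\mathbf a$. If $r=\|\mathbf a\|/\|\mathbf b\|$ and $\psi$ is the angle between $\mathbf a$ and $\mathbf b$, then
$$\hat f_m=\pi^{-1}\arg(1-r^2+2\mathrm i\,r\sin\psi).\tag{13}$$
This equals $(2/\pi)\arctan r$ when $\sin\psi=1$.

*Part (a).* By orthogonal invariance, $\mathbf f=\rho\mathbf S^{1/2}\boldsymbol\omega$. Here $\boldsymbol\omega$ consists of the first $p$ coordinates of a uniform unit vector in $\mathbb R^m$, and $\mathbf S$, $\boldsymbol\omega$ and $\mathbf e$ are independent. Lemma S2 gives
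$$\|\mathbf a\|^2=\frac{\rho^2p}{mk}\{1+o_p(1)\},\qquad\|\mathbf b\|^2=\frac{pm}{k^3}\{1+o_p(1)\},$$
so $r/(\rho k/m)\to1$.

Given the design, $\mathbf a^T\mathbf b$ is centred normal with standard deviation at most $\|\mathbf a\|/\lambda_p$. Lemma S3 and (Q2), applied along subsequences, give $1/\lambda_p=O_p(m/k^2)$. Hence $\cos^2\psi=O_p(1/p+1/k)$. By (13), $\hat f_m/f_m\to1$.

This convergence also holds in $L^1$. If $k/m$ stays away from zero, the ratio is bounded. If $k/m\to0$, condition on $\mathbf S$ and $\mathbf z$ in (12), and apply Lemma S2 with $\mathbf w=\mathbf z/\|\mathbf z\|$. With $\xi\sim N(0,1)$, $\omega_1$ and $Y$ independent,
$$P(F_m)=P(|\xi|<\rho|\omega_1|Y^{1/2})\le\sqrt{2/\pi}\,\rho\operatorname{E}|\omega_1|\,(\operatorname{E}Y)^{1/2}\le\{1+o(1)\}\frac{2\rho(k+2)}{\pi m},\tag{14}$$
uniformly in $k\ge0$. Thus $\limsup\operatorname{E}\hat f_m/f_m\le1$. Fatou's and Scheffé's lemmas give $\operatorname{E}|\hat f_m/f_m-1|\to0$.

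*Part (b).* Here $\|\mathbf a\|$ and $\|\mathbf b\|$ are of order $m^{-1/2}$, while $\mathbf u_i^T\mathbf a$ and $\mathbf u_i^T\mathbf b$ are $O_p(1/m)$ for $i=1,p$. Since also $\cos\psi\to0$,
$$(g_1,\ g_p,\ \mathbf z^T\mathbf a/\|\mathbf a\|,\ \mathbf z^T\mathbf b/\|\mathbf b\|)\Rightarrow N_4(\mathbf 0,\mathbf I).$$
By (10) and (12), in the limit $K_m$ is determined by the first two coordinates and $F_m$ by the last two.

*Part (c).* Use the coupling of Section 3.3, now in increasing order of $k$, with $\hat f_m$ and $f_m$ in place of $q_m$ and $a_m$. The terms with $k\le\log p$ are negligible by (14), and the $L^1$ convergence in (a) handles the rest. Finally, $\sum_{k\le t\sqrt p}f_{p+k}\to\rho t^2/\pi$. ∎

### S5 Proof of Theorem 3.6

Rotate the predictors so that $\boldsymbol\beta_0$ lies along the first coordinate. Write the design with $m+1$ rows as $\mathbf D=[\mathbf x,\mathbf G]$, and let $\mathbf y$ include the zero responses. Then $\mathbf G$ is independent of $(\mathbf x,\mathbf y)$.

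Let $\mathbf t$ be the last coordinate vector of $\mathbb R^{m+1}$. Since $m+1>n_0$, we have $\mathbf t^T\mathbf y=0$. With $\mathbf P=\mathbf I-\mathbf D\mathbf D^+$, the case deletion formula gives
$$\hat{\boldsymbol\beta}_{m+1}=\mathbf D^+\mathbf y,\qquad\hat{\boldsymbol\beta}_m=\mathbf D^+(\mathbf y-\tau\mathbf t),\qquad\tau=\frac{\mathbf t^T\mathbf P\mathbf y}{\mathbf t^T\mathbf P\mathbf t}.$$

Let a tilde denote projection onto $\mathbf x^\perp$, which we identify with $\mathbb R^m$. Then $\tilde{\mathbf G}$ is an $m\times(p-1)$ standard Gaussian matrix, independent of $(\mathbf x,\mathbf y)$. For any $\mathbf w$, the last $p-1$ coordinates of $\mathbf D^+\mathbf w$ are $\tilde{\mathbf G}^+\tilde{\mathbf w}$. On $\mathbf x^\perp$, $\mathbf P$ is the residual projection of $\tilde{\mathbf G}$, which has rank $k+1$.

The quantity $\|\tilde{\mathbf y}\|^2$ is at least the residual sum of squares from regressing $\mathbf y$ on $\mathbf x$ in the first $n_0$ rows, which is distributed as $\sigma^2\chi^2_{n_0-1}$. Hence $\|\tilde{\mathbf y}\|\to\infty$ and $\|\mathbf y\|=O_p(\|\tilde{\mathbf y}\|)$. Moreover, $\|\tilde{\mathbf t}\|\to1$ and $|\tilde{\mathbf y}^T\tilde{\mathbf t}|\le\|\mathbf y\|\,|x_{m+1}|/\|\mathbf x\|$. The matrix $\mathbf L=[\tilde{\mathbf y}/\|\tilde{\mathbf y}\|,\ \tilde{\mathbf t}]$ therefore satisfies $\mathbf L^T\mathbf L\to\mathbf I_2$.

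Write $\tilde{\mathbf G}=\mathbf Q\mathbf T^{1/2}$, where $\mathbf T\sim W_{p-1}(m,\mathbf I)$ and $[\mathbf Q,\mathbf Q_\perp]$ is an independent Haar orthogonal matrix. We may represent
$$\sqrt m\,[\mathbf Q,\mathbf Q_\perp]^T\mathbf L=\boldsymbol\Xi\{\mathbf I_2+o_p(1)\},$$
where $\boldsymbol\Xi$ is an $m\times2$ standard Gaussian matrix independent of $\mathbf T$. Apply (Q3) to the first $p-1$ rows of $\boldsymbol\Xi$, and note that the last $k+1$ rows are independent of them. This gives, jointly,
$$(\tilde{\mathbf G}^+\mathbf L)^T\tilde{\mathbf G}^+\mathbf L\Rightarrow\boldsymbol\Gamma,\qquad m\mathbf L^T\mathbf P\mathbf L\Rightarrow\mathbf M,$$
where $\boldsymbol\Gamma^{-1}\sim W_2(k+3,\mathbf I)$ and $\mathbf M\sim W_2(k+1,\mathbf I)$ are independent. In particular, $\tau/\|\tilde{\mathbf y}\|\Rightarrow\zeta=M_{12}/M_{22}$.

For $\mathbf w=\mathbf y$ or $\mathbf w=\mathbf y-\tau\mathbf t$, the first coordinate of $\mathbf D^+\mathbf w$ is $\mathbf x^T(\mathbf w-\mathbf G\tilde{\mathbf G}^+\tilde{\mathbf w})/\|\mathbf x\|^2$. The vector $\mathbf G^T\mathbf x/\|\mathbf x\|$ is standard normal and independent of $(\mathbf x,\mathbf y,\tilde{\mathbf G})$, so this coordinate is $O_p(\|\tilde{\mathbf y}\|/\sqrt m)$. Both it and $\boldsymbol\beta_0$ are negligible relative to $\|\tilde{\mathbf y}\|$. Consequently,
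$$\frac{R_m-R_{m+1}}{\|\tilde{\mathbf y}\|^2}\Rightarrow\Gamma_{22}\,\zeta(\zeta-2\zeta'),\qquad\zeta'=\Gamma_{12}/\Gamma_{22}.$$

The variables $\zeta$ and $\zeta'$ are independent. Since $\zeta'=-(\boldsymbol\Gamma^{-1})_{12}/(\boldsymbol\Gamma^{-1})_{11}$, both are null regression slopes, distributed as $\xi/\chi_{k+1}$ and $\xi'/\chi_{k+3}$ respectively. The limit has no atom at zero. It is negative exactly when $\zeta$ and $\zeta'$ have the same sign and $|\zeta|<2|\zeta'|$. By (1), this event has probability $\varphi_k$. ∎
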